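# A Short Proof of the Linear Gap in Crowdsourced Entity Resolution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper, we revisit the problem of resolving duplicate records with as few questions to humans as possible, given a match probability for each pair. Vesdapunt, Bellare and Dalvi proved that asking the most probable pairs first can cost $\Omega(n)$ times the optimum on $n$ records, even when there are only two entities. We give a simpler proof. Our instance consists of many copies of three mutually inconsistent records, and a single count of triangles identifies its dominant clustering. We also give a short proof that computing an optimal strategy is NP-hard, and show that the linear gap persists with probabilities that do not depend on $n$.

## 1. INTRODUCTION

Entity Resolution (ER) asks which records of a database describe the same object. In the hybrid approach to ER, a model assigns a match probability to pairs of records, and humans are then asked about selected pairs. Since equality is transitive, some answers follow from others, and the order of the questions affects how many are needed.

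The model's predictions need not be consistent. For example, take the records (a) `Portland, Maine`, (b) `Portland` and (d) `Portland, Oregon`. A model may be confident that $a=b$, that $b=d$, and that $a\neq d$. At least one of these predictions is wrong. Our proof rests on this observation.

Wang et al. [7] proposed asking pairs in decreasing order of probability. The main theorem of Vesdapunt, Bellare and Dalvi [6, Corollary 12] is that this strategy can be $\Omega(n)$ worse than optimal. Their instances are complete graphs, almost all of the probability is on one clustering with two clusters, and the result does not depend on how ties are broken. We keep all of these properties.

Most of the work in [6] goes into finding the most likely clustering of two cliques joined by a pattern of edges defined modulo 4. The argument sorts clusters into three types, computes the gain from merging two clusters, reduces to two clusters, and then moves records between them. We choose an instance that needs none of these steps.

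The paper contains the following:

- A self-contained proof of the $\Omega(n)$ gap, with the explicit ratio $n/9-O(1)$ (Section 3.1).
- A short proof that finding an optimal strategy is NP-hard, a result stated in [6, Theorem 13] with the proof omitted (Section 3.2).
- An extension of the gap to fixed probabilities such as $0.4$, $0.6$ and $0.61$ (Section 5).

The proof of the main theorem does not use the last two items.

## 2. PROBLEM FORMULATION

We use the model of [6]. An instance consists of a connected graph $G(\mathbb X,E)$ on $n$ records and a probability $p(e)\in(0,1)$ for each edge. Let $\mathbf P$ be the distribution on subgraphs that keeps each edge $e$ independently with probability $p(e)$. A *clustering* is a spanning subgraph of $G$ that is a disjoint union of cliques, called its *clusters*. The unknown true clustering is drawn from $\mathbf Q$, which is $\mathbf P$ conditioned on the subgraph being a clustering. Thus $\mathbf Q$ is proportional to $\mathbf P$ on clusterings.

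**Evaluation Strategies.** A *query* asks whether an edge belongs to the true clustering, and is answered correctly with YES or NO. A *strategy* $\pi$ is a decision tree that makes queries until exactly one clustering is consistent with the answers. Queries whose answers are already determined are skipped. In particular, a strategy makes at most
$$N=\binom n2$$
queries. We write $\texttt{cost}(\pi)$ for the expected number of queries under $\mathbf Q$.

**Problem 1 (CROWD-CC).** *On input $(G,p)$, compute a strategy $\pi_{opt}$ of minimum cost.*

The strategy of Wang et al., denoted $\pi_{dec}$, goes through the edges in decreasing order of $p$, with ties broken arbitrarily.

## 3. COMPLEXITY ANALYSIS

As in correlation clustering [1], call an edge $e$ a *disagreement* of a clustering $C$ if $p(e)>1/2$ and $e\notin C$, or if $p(e)<1/2$ and $e\in C$. Let $\mathrm{dis}(C)$ be the number of disagreements of $C$. Throughout this section, $\epsilon=8^{-N}$.

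Extreme probabilities favor clusterings with few disagreements. This idea is from [6, Lemma 10], and we prove the version we need.

**Lemma 1.** *Suppose that $p(e)\in\{\epsilon,\ 1-\epsilon,\ 1-\epsilon/2\}$ for every edge. Let $C$ be a clustering, and let $W$ be the set of clusterings with more disagreements than $C$. Then $\mathbf Q(W)\le 2^{-N}\mathbf Q(C)$.*

**Proof.** The $\mathbf P$-probability of a clustering is a product of at most $N$ factors. A disagreement contributes a factor in $[\epsilon/2,\epsilon]$, and any other edge contributes a factor in $[1/2,1]$. So $\mathbf P(C)\ge 2^{-N}\epsilon^{\mathrm{dis}(C)}$, while each of the at most $2^N$ members of $W$ has $\mathbf P$-probability at most $\epsilon^{\mathrm{dis}(C)+1}$. Hence $\mathbf Q(W)/\mathbf Q(C)\le 4^N\epsilon=2^{-N}$. □

### 3.1 Analysis of the $\pi_{dec}$ strategy

We first describe the idea on an example.

**Example 2.** *Take 10 copies of `Portland, Maine`, 10 of `Portland`, and 11 of `Portland, Oregon`. The three conflicting predictions now apply to 100, 110 and 110 pairs. It is cheapest to reject the 100 matches between `Portland, Maine` and `Portland`. If the model gives these pairs a slightly higher score than the rest, $\pi_{dec}$ begins with exactly the pairs that should be rejected.*

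In general, let $n\ge4$ and $m=\lfloor (n-1)/3\rfloor$. Split the records into sets $A,B,D$ with
$$|A|=|B|=m<|D|.$$
Let $G$ be the complete graph. Writing $A\times B$ for the set of edges between $A$ and $B$, put
$$
p(e)=\begin{cases}
1-\epsilon/2 & \text{for } e\in A\times B,\\
\epsilon & \text{for } e\in A\times D,\\
1-\epsilon & \text{otherwise.}
\end{cases}
$$
Let $C_0$ be the clustering with the two clusters $A$ and $B\cup D$. Its disagreements are the $m^2$ edges of $A\times B$.

**Lemma 3.** *Every clustering $C\ne C_0$ has more than $m^2$ disagreements.*

**Proof.** Consider the $m^2|D|$ triangles $(a,b,d)$ with $a\in A$, $b\in B$ and $d\in D$. Each contains a disagreement of $C$, because $a=b$, $b=d$ and $a\ne d$ cannot all hold. An edge of $A\times B$ lies in $|D|$ of these triangles, and any other edge lies in at most $m<|D|$. So the only set of at most $m^2$ edges that meets every triangle is $A\times B$. If this is the set of disagreements of $C$, then $C=C_0$. □

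We can now prove the main result.

**Theorem 4.** *For every $n\ge 4$, the instance above satisfies $\mathbf Q(C_0)\ge 1-2^{-N}$ and, however ties are broken,*
$$\texttt{cost}(\pi_{dec})\ge m^2-1,\qquad \texttt{cost}(\pi_{opt})\le n.$$
*Thus $\pi_{dec}$ is worse than $\pi_{opt}$ by a factor of at least $n/9-O(1)$, while the expected number of clusters is $2+o(1)$.*

**Proof.** Lemmas 1 and 3 give the bound on $\mathbf Q(C_0)$, and hence the claim about the number of clusters.

The strategy $\pi_{dec}$ starts with the edges of $A\times B$, and on $C_0$ they are all answered NO. As long as every answer is NO, no unasked edge $e$ is determined: the clustering with no edges and the clustering whose only edge is $e$ are both consistent. So on $C_0$ all $m^2$ of these edges are queried, and
$$\texttt{cost}(\pi_{dec})\ge m^2\,\mathbf Q(C_0). \tag{1}$$

For a better strategy, list the records with those of $A$ first. Query the $n-1$ consecutive pairs, and then whatever remains undetermined. On $C_0$, the first $n-1$ answers connect $A$, connect $B\cup D$, and separate the two, so nothing remains. Therefore
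$$\texttt{cost}(\pi_{opt})\le n-1+N\,(1-\mathbf Q(C_0)). \tag{2}$$

Since $m^2\le N<2^N$, both bounds follow. □

The order of growth is the largest possible, as every strategy is within a factor $2(n+1)$ of optimal [6, Theorem 7].

### 3.2 Complexity of Computing $\pi_{opt}$

A decision tree can be exponentially large, so we do not require an algorithm for CROWD-CC to write one down. It only has to run some optimal strategy: given the instance and the answers so far, it must produce the next query or stop.

We reduce from CLUSTER DELETION, which asks for the fewest edges whose removal turns a given graph into a disjoint union of cliques. This problem is NP-hard [5]. Components can be solved separately, so we may assume that the graph $G$ is connected.

Set $p(e)=1-\epsilon$ for every edge of $G$. Let $M$ be the set of clusterings with the most edges, or equivalently, with the fewest disagreements.

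**Lemma 5.** *If every query of an optimal strategy $\pi$ is answered YES, then $\pi$ ends at a clustering in $M$.*

**Proof.** Since determined queries are skipped, every internal node of $\pi$ has both a YES child and a NO child. Let $v$ be the last node on the all-YES branch that is reached by some member of $M$. If $v$ is a leaf, we are done.

Otherwise, every member of $M$ that reaches $v$ answers NO there. Define $\pi'$ to act like $\pi$, except that at $v$ it omits the query and proceeds into the NO subtree. On reaching a leaf of that subtree, it queries any edges that the actual answers leave undetermined.

Let $C\in M$ reach $v$. On $C$, the two strategies receive the same YES answers. These answers connect each cluster of $C$, since otherwise their connected components would define a second clustering consistent with all of $\pi$'s answers. So any clustering consistent with the YES answers contains $C$, and equals $C$ because $C\in M$. Hence $\pi'$ needs no final queries, and saves one query on $C$.

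The two strategies agree on members of $M$ that do not reach $v$. Outside $M$, the strategy $\pi'$ loses at most $N$ queries. Fixing one $C\in M$ that reaches $v$, Lemma 1 gives
$$\texttt{cost}(\pi')-\texttt{cost}(\pi)\le-\mathbf Q(C)+N2^{-N}\mathbf Q(C)<0,$$
which contradicts the optimality of $\pi$. □

**Theorem 6.** *CROWD-CC is NP-hard under polynomial-time Turing reductions, even when all edges have the same probability.*

**Proof.** The number $1-\epsilon$ has $O(n^2)$ bits. Run an optimal strategy and answer YES to each of its at most $N$ queries. The connected components of the queried edges are the clusters of the final clustering. By Lemma 5, they solve CLUSTER DELETION on $G$. □

## 4. RELATED WORK

Wang et al. [7] studied the use of transitivity in crowdsourced joins and proposed $\pi_{dec}$. They withdrew their claim of its optimality in [8]. Firmani et al. [3] consider an online version of the problem, in which the goal is progressive recall. Mazumdar and Saha [4] analyze edge and node orderings when the similarity scores are random, and refer to [6] for the worst-case gap.

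The closest work is that of Vesdapunt et al. [6], which contains the only earlier proof of the gap in this model that we know of. The model, the gap theorem and the NP-hardness statement are theirs. So is the plan of Section 3.1: concentrate $\mathbf Q$ on two clusters with many probable edges between them, and raise the probability of those edges slightly. Our contribution there is the three-part instance, which replaces the proof of their Lemma 11 with the count in Lemma 3. They also indicate that NP-hardness follows from a concentration argument. We have not seen their omitted proof, and claim no priority for Section 3.2. We do not revisit their guarantees for the randomized and node-priority strategies.

The obstruction formed by a triangle with exactly one negative edge goes back to Davis [2]. Bansal et al. [1] bound disagreements from below by packing such triangles, and Lemma 3 is an application of their technique. Replacing vertices by cliques to simulate weights is also a standard device.

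## 5. EXTENSIONS

Both [6] and Theorem 4 use probabilities exponentially close to 0 and 1. This is only a convenience: the same construction works with fixed probabilities if $D$ is made larger.

**Theorem 7.** *Fix $0<\alpha<1/2<\beta<\gamma<1$. For all large $n$, there is an instance on the complete graph, with probabilities in $\{\alpha,\beta,\gamma\}$, in which a clustering with two clusters has probability $1-e^{-\Omega(n)}$, $\texttt{cost}(\pi_{dec})=\Omega(n^2)$, and $\texttt{cost}(\pi_{opt})\le n$. The implied constants depend on $\alpha,\beta,\gamma$.*

**Proof.** Put
$$\rho=\max\Big\{\frac{\alpha}{1-\alpha},\frac{1-\beta}{\beta}\Big\}<1,\qquad g=\frac{\gamma}{1-\gamma}.$$
Fix $\lambda\in(\rho,1)$ and an integer $r\ge1$ with $g\rho^r\le\lambda^{r+1}$. Take $|A|=|B|=m=\lfloor n/(r+2)\rfloor$, so that $|D|\ge rm$. Let $p$ equal $\gamma$ on $A\times B$, $\alpha$ on $A\times D$, and $\beta$ elsewhere. With $C_0=\{A,B\cup D\}$, inequalities (1) and (2) hold as before. It suffices to show that $1-\mathbf Q(C_0)\le e^{-\Omega(n)}$.

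Let $C\neq C_0$ be a clustering, and call an edge *changed* if $C$ and $C_0$ differ on it. Suppose there are $s$ changed edges in $A\times B$ and $t$ elsewhere, and let $x=s+t$. Of the triangles used in Lemma 3, exactly $s|D|$ pass through one of the $s$ edges. Each contains a disagreement of $C$, which must be one of the $t$ edges. Hence $tm\ge s|D|$, so $t\ge rs$, and
$$\mathbf Q(C)\le\frac{\mathbf Q(C)}{\mathbf Q(C_0)}\le g^s\rho^t=(g\rho^r)^s\rho^{\,t-rs}\le\lambda^{x}.$$

Next we count the clusterings with a given $x$. By averaging, there are $a\in A$ and $b\in B$ that each lie on at most $2x/m$ changed edges. If neither lay on a changed edge, $C$ would equal $C_0$. Thus $x\ge m/2$.

Let $S$ consist of $a$, $b$ and their neighbors along changed edges. Then $|S|\le 2+4x/m\le 8x/m$. A record outside $S$ is in the cluster of $a$ if it belongs to $A$, and in the cluster of $b$ otherwise. So $C$ is determined by a list of the records of $S$, starting with $a$ and $b$, in which each record carries a cluster label from $\{1,\dots,n\}$. Padding the list by repetition to length $\lfloor 8x/m\rfloor$ shows that there are at most $n^{16x/m}$ possibilities. Since $n^{16/m}\to1$,
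$$1-\mathbf Q(C_0)\le\sum_{x\ge m/2}\big(\lambda\, n^{16/m}\big)^x\le e^{-\Omega(n)}.\qquad\square$$

## 6. CONCLUSION

We showed that copies of one inconsistent triangle suffice to make the decreasing-probability strategy ask quadratically many questions where $n$ are enough in expectation. The proof consists of a union bound, a count of triangles, and a comparison of two query orders. The same union bound leads to the NP-hardness of computing an optimal strategy, and the same triangles give the gap for fixed probabilities.
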